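\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\gfi}{\gamma_{\mathrm{fi}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{\LARGE\bf A Separation Principle with Logarithmic Loss for $H_\infty$ Output-Feedback Control of Regular Linear Multi-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much $H_\infty$ performance is lost when the estimator is designed without knowing the control objective and the feedback law is designed without knowing the sensor. The plant has $n$ states and any number of state delays, the largest being $\tau_K$. It is assumed regular: the control penalty and sensor noise are nonsingular, stabilizing LQG gains exist, and the disturbance does not enter the regulated output directly. We construct an estimator and a full-information law, independently of each other, whose interconnection is stable and has $L_2$-gain within a factor $O(\log(n+1)+\log(1+\tau_K\Omega))$ of the optimum. Here $\Omega$ measures the size of the coefficient matrices. Both parts are least-squares designs with explicit scalar frequency weights. Among linear time-invariant designs which apply a near-optimal law to an estimate, the first logarithm is necessary. So is the second if regulated outputs may be integrals over the history, and for such outputs the loss can be infinite without sensor noise. A Luenberger observer with constant gain can be forced to lose a factor of order $n^{1/4}$, even without delay.
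\end{abstract}

\section{Introduction}
Output-feedback controllers for systems with delay are usually assembled from a feedback law and an estimator. For quadratic cost and Gaussian noise, the two parts can be designed independently at no cost~\cite{GL}. In $H_\infty$ control the standard controller also contains an observer, but that observer depends on the regulated output, and the two Riccati equations are linked by a coupling condition~\cite{DGKF,vK}.

This matters for delay systems because convex methods are available for each part on its own~\cite{Peet,WSPH,SDP}. Wu, Peet and Hua~\cite{WPH} connected a state feedback of gain $\gamma_1$ to an estimator of gain $\gamma_2$ for an auxiliary output. They bounded the closed-loop gain by $\sqrt{\gamma_1(\gamma_1+r\gamma_2)}$, where $r$ must satisfy a coupling inequality. Their theorem does not relate this bound to the best achievable gain $\gopt$. It leaves open whether independently designed parts can be guaranteed to come near $\gopt$ at all.

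Few comparisons of this kind are known. Without delay, Glover's bound on the $L_\infty$ norm by Hankel singular values~\cite{Glover} implies that the LQG controller loses at most a factor of order $n$. Least-squares filters have bounded $H_\infty$ norm when the estimated signal is the noise-free measurement~\cite{HK}. For interval observers and the peak-to-peak gain, one gain is optimal for all nonnegative outputs~\cite{BK}. We know of no general sublinear bound for separately designed $H_\infty$ output feedback.

In this paper, we consider plants of the form
\begin{align}
\dot x(t)&=A_0x(t)+\sum_{i=1}^KA_ix(t-\tau_i)+B_1w(t)+B_2u(t)\notag\\
z(t)&=C_1x(t)+D_{12}u(t)\notag\\
y(t)&=C_2x(t)+D_{21}w(t),\label{eqn:delay}
\end{align}
where $x(t)\in\R^n$, $0<\tau_1<\dots<\tau_K$, and the initial history is zero. We normalize $D_{12}^TD_{12}=I$ and $D_{21}D_{21}^T=I$, and set
\begin{align*}
\Omega_c&=\textstyle\sum_{i=0}^K\norm{A_i}+\norm{B_2}\norm{C_1},\\
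\Omega_o&=\textstyle\sum_{i=0}^K\norm{A_i}+\norm{B_1}\norm{C_2},
\end{align*}
and $\Omega=\max(\Omega_c,\Omega_o)$. Assuming that stabilizing LQG gains exist, we construct a law from $(A_i,\tau_i,B_2,C_1,D_{12})$ alone and an estimator from $(A_i,\tau_i,B_1,C_2,D_{21})$ alone. Their interconnection is stable and satisfies
\begin{equation}
\norm z_{L_2}\le110\big(4+\log(1+n+3n\tau_K\Omega)\big)\gopt\norm w_{L_2}.\label{eqn:main}
\end{equation}
There is no coupling condition. The factor does not depend on commensurability of the delays, on stability margins, or on how close the plant is to losing stabilizability or detectability. Section~\ref{sec:ex} gives the lower bounds stated in the abstract.

Each part is a least-squares design with one scalar weight. The use of an outer change of density to obtain the logarithm of a rank goes back to Bourgain's work on operators on the disc algebra~\cite{Bourgain}, and our one-sided estimates are in that spirit. Two further steps give~\eqref{eqn:main}. First, our weights have very small phase, which causes the losses of the two parts to add rather than multiply. Second, we replace the rank, which is generally infinite under delay, by a Dirichlet integral, and bound that integral using subharmonicity.

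\subsection{Notation}
$H_\infty$ denotes the bounded analytic matrix- or operator-valued functions on $\re s>0$. We identify this half-plane with the unit disc through $\zeta=(1-s)/(1+s)$. On the unit circle $\T$, $m$ is normalized arc length, $H_1$ and $H_2$ are the Hardy spaces, and $P_+$ is the orthogonal projection of $L_2(m)$ onto $H_2$. Standard facts on these spaces can be found in~\cite{Garnett}. We write $\norm\cdot$ for the operator norm, $\norm\cdot_F$ for the Frobenius norm and $W^*$ for the pointwise conjugate transpose. LTI stands for linear time-invariant.

\section{Previous Work on LQG Control of DPS}
In this section, we recall the parameterization of closed-loop maps for the distributed-parameter system (DPS)
\begin{align}
\dot{\mbf x}&=\mcl A\mbf x+\mbf d+\mcl B_2u,&\mbf d&=\mcl B_1w,\notag\\
z&=\mcl C_1\mbf x+D_{12}u,&y&=\mcl C_2\mbf x+D_{21}w,\label{eqn:DPS}
\end{align}
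with $\mbf x(0)=0$. Here $\mcl A$ generates a $C_0$-semigroup on a Hilbert space $Z$, the other operators are bounded, and $w,u,z,y$ are finite-dimensional. Given bounded gains $\mcl F$ and $\mcl L$, let $\mcl A_F=\mcl A+\mcl B_2\mcl F$, $\mcl A_L=\mcl A+\mcl L\mcl C_2$ and
\begin{align*}
G_c&=(\mcl C_1+D_{12}\mcl F)(sI-\mcl A_F)^{-1},&U&=D_{12}+G_c\mcl B_2,\\
G_o&=(sI-\mcl A_L)^{-1}(\mcl B_1+\mcl LD_{21}),&V&=D_{21}+\mcl C_2G_o.
\end{align*}
We call the plant \emph{regular} if $D_{12}^TD_{12}=I$, $D_{21}D_{21}^T=I$, and there are gains for which $\mcl A_F$ and $\mcl A_L$ are exponentially stable and
\[
U^*U=I,\qquad VV^*=I\qquad\text{on the imaginary axis.}
\]
These are the LQG gains. The gain $\mcl F$ depends only on the \emph{actuator data} $(\mcl A,\mcl B_2,\mcl C_1,D_{12})$, and $\mcl L$ only on the \emph{sensor data} $(\mcl A,\mcl B_1,\mcl C_2,D_{21})$. They exist, for instance, if $D_{12}^T\mcl C_1=0$, $\mcl B_1D_{21}^T=0$, both pairs $(\mcl A,\mcl B_i)$ are exponentially stabilizable and both pairs $(\mcl C_i,\mcl A)$ are exponentially detectable~\cite{CZ}. The Kalman filter is
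\begin{equation}
\dot{\bar{\mbf x}}=\mcl A\bar{\mbf x}+\mcl B_2u-\mcl L\nu,\qquad\nu=y-\mcl C_2\bar{\mbf x}.\label{eqn:kalman}
\end{equation}

A causal LTI controller is \emph{admissible} if the loop is well posed and has finite $L_2$-gain to $(\mbf x,u)$ from additive perturbations of the state equation and of $y$. We let $\gopt$ be the infimum of the gain from $w$ to $z$ over admissible controllers. The following is the Youla parameterization, with its short proof.

\begin{thm}\label{thm:youla}\cite{CZ,ZDG}
For a regular plant, the closed-loop maps from $w$ to $z$ of admissible controllers are exactly
\[
T_0+UQV,\quad Q\in H_\infty,\qquad T_0:=G_c\mcl B_1-U\mcl FG_o.
\]
The parameter $Q$ is realized by $u=\mcl F\bar{\mbf x}+Q\nu$.
\end{thm}
\begin{proof}
For any input $u$,
\begin{equation}
\mbf x-\bar{\mbf x}=G_ow,\quad\nu=Vw,\quad z=G_c\mbf d+U(u-\mcl F\mbf x).\label{eqn:ids}
\end{equation}
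Eqn.~\eqref{eqn:kalman} is a copy of the plant with the state equation perturbed by $-\mcl L\nu$ and the measurement perturbed by $\nu$. Under an admissible controller, the map from $\nu$ to $u-\mcl F\bar{\mbf x}$ is therefore some $Q\in H_\infty$, and~\eqref{eqn:ids} gives the formula. Conversely, let $u=\mcl F\bar{\mbf x}+Q\nu$. Perturbations drive $\mbf x-\bar{\mbf x}$ through $\mcl A_L$, and $\nu$ drives $\bar{\mbf x}$ through $\mcl A_F$. Hence the controller is admissible.
\end{proof}

By~\eqref{eqn:ids}, the best gain when $\mbf x$ and $w$ are known is
\[
\gfi=\inf_{X\in H_\infty}\norm{G_c\mcl B_1+UX}_\infty.
\]

\section{Main results}
In this section, we prove the separation principle for DPS in Theorem~\ref{thm:abstract} and then derive~\eqref{eqn:main} in Theorem~\ref{thm:main}. We first say what a separated design is. By a \emph{signal} we mean a quantity $\xi=H\mbf x+J\mbf d$ with $H,J\in H_\infty$, regarded as a function of $(w,u)$. Signals include stable causal functionals of the state history.

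\begin{defn}\label{def:sep}
A \emph{separated design} consists of two parts.
\begin{itemize}
\item The \emph{law} is built from the actuator data alone. It prescribes a signal as the desired value of $u$.
\item The \emph{estimator} is built from the sensor data alone. It is a linear rule which assigns to each scalar signal an estimate, causal and LTI in $y$ and the known forcing $\mcl B_2u$.
\end{itemize}
The controller sets $u$ equal to the componentwise estimate of the prescribed signal. The design has \emph{loss at most $\kappa$} on a class of plants if, for each plant in the class, the law applied without estimation has gain at most $\kappa\gfi$, and the controller is admissible with gain at most $\kappa\gopt$.
\end{defn}

\subsection{The weighted projections}
Let $W\in H_\infty$ be matrix-valued with $\norm W_\infty\le1$ and $W=\sum_kW_k\zeta^k$. Its \emph{effective order} is
\begin{align*}
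N(W)&=\sum_{k\ge1}k\norm{W_k}_F^2\\
&=\iint\frac{\norm{W(\zeta)-W(\eta)}_F^2}{|\zeta-\eta|^2}\,dm(\zeta)\,dm(\eta).
\end{align*}
This is $1/\pi$ times the Dirichlet integral of $W$, which is conformally invariant. Thus, if $W(s)$ is a constant plus the Laplace transform of $g$, then
\begin{equation}
N(W)=\int_0^\infty t\norm{g(t)}_F^2\,dt.\label{eqn:N}
\end{equation}
By exponential stability, $N(U)$ and $N(V)$ are finite for every regular plant.

Suppose $N=N(W)<\infty$. Define
\begin{align*}
\rho(\eta)&=1+\int\frac{\norm{W(\zeta)-W(\eta)}_F^2}{|\zeta-\eta|^2}\,dm(\zeta),\\
h(\zeta)&=\int\frac{\eta+\zeta}{\eta-\zeta}\,\rho(\eta)\,dm(\eta),\qquad|\zeta|<1.
\end{align*}
Then $\re h\ge1$, $h(0)=1+N$, and $\re h=\rho$ a.e.\ on $\T$. The \emph{weight} of $W$ is the principal power
\[
\varphi=h^{1/\lambda},\qquad\lambda=4+\log(1+N).
\]
It has real coefficients if $W$ does. We also use the kernel
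\[
D_\eta(\zeta)=\frac{W(\zeta)^*-W(\eta)^*}{1-\bar\zeta\eta},\qquad\zeta,\eta\in\T.
\]

\begin{lem}\label{lem:weight}
We have $\varphi\in H_2$, $1/\varphi\in H_\infty$ and $|\arg\varphi|\le\pi/(2\lambda)$. For a.e.\ $\eta\in\T$,
\begin{equation}
\int\norm{D_\eta(\zeta)}\,|\varphi(\zeta)|\,dm(\zeta)\le4\lambda|\varphi(\eta)|.\label{eqn:schur}
\end{equation}
\end{lem}
\begin{proof}
Let $a=1/\lambda\le1/4$. A function with positive real part lies in every Hardy space of exponent below one. Together with $\re h\ge1$, this gives the first three claims.

We next use the classical argument for Kolmogorov's inequality. For $t>0$, the bounded analytic function $h/(h+t)$ has nonnegative real part, and real part at least $1/2$ where $|h|\ge t$. Its mean is at most $(1+N)/t$. Hence
\[
m\{|h|\ge t\}\le2(1+N)/t.
\]
Since $(2+2N)^a\le e$, the decreasing rearrangement of $|\varphi|$ is at most $ex^{-a}$ for $0<x\le1$.

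Fix $\eta$ and let $r=1/|h(\eta)|$. Then $r\le1$, $r\rho(\eta)\le1$ and $r^{-a}=|\varphi(\eta)|$. By the Cauchy--Schwarz inequality, the arc of measure $r$ centered at $\eta$ contributes to~\eqref{eqn:schur} at most
\[
\rho(\eta)^{1/2}\Big(\int_0^re^2x^{-2a}dx\Big)^{1/2}\le\sqrt2\,e\,r^{-a}.
\]
If $\zeta$ is an endpoint of the centered arc of measure $x$, then $|\zeta-\eta|\ge2x$ and so $\norm{D_\eta(\zeta)}\le1/x$. Off the first arc, the decreasing rearrangement of $\norm{D_\eta}$ is therefore at most $1/(x+r)$. By the Hardy--Littlewood rearrangement inequality, this part contributes at most
\[
\int_0^\infty\frac{e\,x^{-a}}{x+r}\,dx=\frac{e\pi r^{-a}}{\sin\pi a}\le\frac{e\pi\lambda}{2\sqrt2}\,r^{-a}.
\]
Finally, $\sqrt2e+e\pi\lambda/(2\sqrt2)\le4\lambda$ for $\lambda\ge4$.
\end{proof}

Let $\alpha$ and $\beta$ be the weights of $U$ and $V$, with parameters
\[
\lambda_c=4+\log(1+N(U)),\quad\lambda_o=4+\log(1+N(V)).
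\]
For matrix functions $T\in H_\infty$ of suitable size, define
\[
\mcl P_cT=\alpha^{-1}P_+(\alpha U^*T),\qquad\mcl P_oT=\beta^{-1}P_+(\beta TV^*).
\]

\begin{lem}\label{lem:proj}
The maps $\mcl P_c$ and $\mcl P_o$ take $H_\infty$ into $H_\infty$, and $\mcl P_c(UX)=X$, $\mcl P_o(XV)=X$ for $X\in H_\infty$. If $\norm T_\infty\le1$, then a.e.\ on $\T$,
\begin{gather}
\norm{\mcl P_cT-U^*T}\le4\lambda_c,\qquad\norm{\mcl P_oT-TV^*}\le4\lambda_o,\label{eqn:one}\\
\norm{\mcl P_o\mcl P_cT-U^*TV^*}\le(4+16\pi)(\lambda_c+\lambda_o).\label{eqn:two}
\end{gather}
\end{lem}
\begin{proof}
Let $D_\eta$ be the kernel of $V$. It lies in $L_2(m)$ for a.e.\ $\eta$. For $f\in H_2$ and $0<t<1$, Cauchy's formula gives
\begin{multline*}
P_+(fV^*)(t\eta)-f(t\eta)V(\eta)^*\\
=\int f(\zeta)\frac{V(\zeta)^*-V(\eta)^*}{1-t\bar\zeta\eta}\,dm(\zeta).
\end{multline*}
Since $|1-\bar\zeta\eta|\le2|1-t\bar\zeta\eta|$, dominated convergence yields
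\begin{equation}
P_+(fV^*)(\eta)=f(\eta)V(\eta)^*+\int fD_\eta\,dm\label{eqn:cauchy}
\end{equation}
for a.e.\ $\eta$. Taking $f=\beta T$ and applying~\eqref{eqn:schur} proves the second bound in~\eqref{eqn:one}. The first follows in the same way. The functions $\mcl P_cT$ and $\mcl P_oT$ lie in $H_2$ and are bounded on $\T$, so they lie in $H_\infty$. The two identities follow from $U^*U=I$ and $VV^*=I$.

Composing the bounds in~\eqref{eqn:one} would give the product $\lambda_c\lambda_o$. To obtain the sum, let $R=U^*T-\mcl P_cT$, so that $\norm R\le4\lambda_c$. Taking $f=\beta\mcl P_cT$ in~\eqref{eqn:cauchy}, we find
\begin{multline}
(\mcl P_o\mcl P_cT-U^*TV^*)(\eta)=-R(\eta)V(\eta)^*\\
+\frac1{\beta(\eta)}\int\beta U^*TD_\eta\,dm-\frac1{\beta(\eta)}\int\beta RD_\eta\,dm.\label{eqn:split}
\end{multline}
The first two terms have norms at most $4\lambda_c$ and $4\lambda_o$.

For the last term, let $\psi=\beta/\alpha\in H_2$ and $\theta=\bar\psi/\psi$. The phase bounds in Lemma~\ref{lem:weight} give
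\[
|1-\theta|\le2|\arg\psi|\le\pi(1/\lambda_c+1/\lambda_o).
\]
The function $\alpha R=(I-P_+)(\alpha U^*T)$ is the conjugate of an $H_2$ function vanishing at the origin. Hence $\theta\beta R=\bar\psi\,\alpha R$ is the conjugate of an $H_1$ function vanishing there. It is also in $L_2(m)$, because $R$ is bounded. Next, $D_\eta^*$ is a bounded analytic function divided by the outer function $1-\zeta\bar\eta$, and it lies in $L_2(m)$. Thus $D_\eta^*\in H_2$. It follows that
\[
\int\theta\beta RD_\eta\,dm=0.
\]
We may therefore insert the factor $1-\theta$ in the last integral of~\eqref{eqn:split}. By~\eqref{eqn:schur}, that term has norm at most
\[
\pi(1/\lambda_c+1/\lambda_o)\cdot4\lambda_c\cdot4\lambda_o=16\pi(\lambda_c+\lambda_o).
\]
This proves~\eqref{eqn:two}.
\end{proof}

\subsection{Separated design for DPS}
\textbf{The law.} Applying $\mcl P_c$ to $G_c\mbf v$ for each $\mbf v\in Z$ defines $J_c=-\mcl P_cG_c\in H_\infty$. The law prescribes
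\begin{equation}
u=\mcl F\mbf x+J_c\mbf d.\label{eqn:law}
\end{equation}
It uses only the actuator data.

\textbf{The estimator.} By~\eqref{eqn:ids}, a signal $\xi=H\mbf x+J\mbf d$ equals $H\bar{\mbf x}+X_\xi w$, where $X_\xi=HG_o+J\mcl B_1$. We estimate it by
\begin{equation}
\hat\xi=H\bar{\mbf x}+(\mcl P_oX_\xi)\nu.\label{eqn:est}
\end{equation}
This rule is linear and uses only the sensor data. It does not depend on how the signal is represented. Indeed, suppose $\xi=0$ for all $(w,u)$. Then $H(sI-\mcl A)^{-1}\mcl B_2=0$, so that
\[
Y:=H(sI-\mcl A)^{-1}\mcl L=H(sI-\mcl A_F)^{-1}\mcl L\in H_\infty.
\]
We get $H\bar{\mbf x}=-Y\nu$ and $X_\xi=YV$, and hence $\hat\xi=0$.

Both parts have a simple meaning, because $dm=d\omega/(\pi(1+\omega^2))$. The estimator is the Wiener filter for a disturbance with spectral density $|\beta(i\omega)|^2I/(1+\omega^2)$. The law is the least-squares full-information law for the output $z$ filtered by $\alpha(s)/(s+1)$.

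\begin{thm}\label{thm:abstract}
Suppose the plant~\eqref{eqn:DPS} is regular. Then the controller formed from~\eqref{eqn:law} and~\eqref{eqn:est} is admissible, and
\[
\norm z_{L_2}\le55(\lambda_c+\lambda_o)\,\gopt\norm w_{L_2}.
\]
Moreover, the law applied without estimation has gain at most $(1+4\lambda_c)\gfi$, and for every signal $\xi$ the gain from $w$ to $\xi-\hat\xi$ is at most $(1+4\lambda_o)\inf_{Q\in H_\infty}\norm{X_\xi-QV}_\infty$.
\end{thm}
\begin{proof}
The controller is $u=\mcl F\bar{\mbf x}+Q_s\nu$, where
\[
Q_s=\mcl P_o(\mcl FG_o+J_c\mcl B_1)=-\mcl P_o\mcl P_cT_0\in H_\infty.
\]
By Theorem~\ref{thm:youla} it is admissible, and its closed-loop map is $\mcl ST_0$, where
\[
\mcl ST:=T-U(\mcl P_o\mcl P_cT)V.
\]
By Lemma~\ref{lem:proj}, $\mcl S(UQV)=0$ for all $Q\in H_\infty$. Hence $\mcl ST_0=\mcl ST$ for the closed-loop map $T$ of \emph{every} admissible controller. Using~\eqref{eqn:two} and $\lambda_c+\lambda_o\ge8$, we obtain
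\begin{align*}
\norm{\mcl ST_0}_\infty&\le\big(2+(4+16\pi)(\lambda_c+\lambda_o)\big)\norm T_\infty\\
&\le55(\lambda_c+\lambda_o)\norm T_\infty.
\end{align*}
Taking the infimum over $T$ proves the first claim.

Likewise, the map $T\mapsto T-U\mcl P_cT$ annihilates $UH_\infty$. Its norm is at most $1+4\lambda_c$, by~\eqref{eqn:one} and $\norm{I-UU^*}\le1$. It sends $G_c\mcl B_1$ to the closed-loop map of the law, which proves the second claim. The same argument for $X\mapsto X-(\mcl P_oX)V$ proves the third.
\end{proof}

\subsection{The effective order of a multi-delay system}
Eqn.~\eqref{eqn:delay} takes the form~\eqref{eqn:DPS} on $Z=\R^n\times L_2^n[-\tau_K,0]$, with
\[
\mcl A\bmat{x\\\phi}=\bmat{A_0x+\sum_iA_i\phi(-\tau_i)\\\dot\phi}
\]
on the domain where $\dot\phi\in L_2$ and $\phi(0)=x$. The operators $\mcl B_i$ and $\mcl C_i$ act through the first component. The Hankel operators of $U$ and $V$ now have infinite rank in general, and their impulse responses may decay very slowly. Nevertheless, their effective orders obey a uniform bound.

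\begin{lem}\label{lem:order}
If the plant~\eqref{eqn:delay} is regular, then
\[
N(U)\le n(1+3\tau_K\Omega_c),\qquad N(V)\le n(1+3\tau_K\Omega_o).
\]
\end{lem}
\begin{proof}
We treat $U$ first, writing $B,C,D$ for $B_2,C_1,D_{12}$. Let
\begin{gather*}
A(s)=A_0+\textstyle\sum_iA_ie^{-s\tau_i},\qquad\Delta=sI-A(s),\\
P=D+C\Delta^{-1}B,\qquad M=I+\mcl F(sI-\mcl A_F)^{-1}\mcl B_2,
\end{gather*}
so that $U=PM$. Set $\delta=1/\tau_K$ and $b=2\delta+3\Omega_c$. Without changing $P$ or $\Omega_c$, we may rescale $B$ and $C$ so that $\norm B=\norm C$.

\emph{Step 1: a subharmonic function.} Let $\tilde A=A(s)-BD^TC$ and $\tilde C=(I-DD^T)C$. Then
\[
P=\big(D+\tilde C(sI-\tilde A)^{-1}B\big)\big(I+D^TC\Delta^{-1}B\big).
\]
The second factor has determinant $\det(sI-\tilde A)/\det\Delta$, and $D^T\tilde C=0$. A Schur complement therefore gives
\begin{align}
|\det\Delta|^2\det(P^*P)&=\det\bmat{sI-\tilde A&BB^T\\-\tilde C^T\tilde C&\bar sI-\tilde A^*}\notag\\
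&=|s+b|^{2n}\det(I+E(s)).\label{eqn:det}
\end{align}
Here $I+E$ is obtained by dividing the two block rows by $s+b$ and $\bar s+b$.

Each maximal minor of $P$, multiplied by $\det\Delta$, is a minor of $\left[\begin{smallmatrix}\Delta&-B\\C&D\end{smallmatrix}\right]$ and hence entire. By the Cauchy--Binet formula, the left side of~\eqref{eqn:det} is a sum of squared moduli of entire functions, so its logarithm is subharmonic. The function $\tr E=-2\re\big(\tr(\tilde A+bI)/(s+b)\big)$ is harmonic. Thus
\[
v=\log\det(I+E)-\tr E
\]
is subharmonic on $\re s>-b$.

\emph{Step 2: its means.} On $\re s\ge-\delta$ we have $|e^{-s\tau_i}|\le3$, so $\norm{\tilde A}+\norm B\norm C\le3\Omega_c$. In particular, $v=O(|s|^{-2})$ at infinity there. Applying $\log|1+\mu|\le\re\mu+|\mu|^2/2$ to the eigenvalues of $E$, we get
\[
v(s)\le\tfrac12\norm{E(s)}_F^2\le n(3\Omega_c+b)^2/|s+b|^2.
\]
By subharmonicity and this decay, the means
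\[
\Phi(\sigma)=\frac1{2\pi}\int_{-\infty}^\infty v(\sigma+i\omega)\,d\omega
\]
form a finite convex function on $[-\delta,\infty)$. It tends to zero as $\sigma\to\infty$, and so is nonnegative. Also,
\[
\Phi(-\delta)\le\frac{n(3\Omega_c+b)^2}{2(b-\delta)}=2n(\delta+3\Omega_c).
\]
For $\sigma>0$, convexity now gives
\begin{equation}
\frac{\Phi(0)-\Phi(\sigma)}\sigma\le\frac{\Phi(-\delta)}\delta\le2n(1+3\tau_K\Omega_c).\label{eqn:slope}
\end{equation}

\emph{Step 3: comparison with $U$.} Call a function negligible if it is the real part of a function which is analytic on $\re s\ge0$ and tends to zero at infinity there. By Cauchy's theorem, a negligible $f$ satisfies
\[
\lim_{r\to\infty}\int_{-r}^r\big(f(\sigma+i\omega)-f(i\omega)\big)\,d\omega=0.
\]

By the Weinstein--Aronszajn formula~\cite[Sec.~IV.6]{Kato}, the zeros of $\det M$ in $\re s\ge0$ are the eigenvalues of $\mcl A$ there, counted with algebraic multiplicity. The same holds for $\det\Delta$~\cite[Ch.~7]{HVL}. Hence
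\[
k=\frac{\det\Delta}{(s+b)^n\det M}
\]
is analytic and zero-free on $\re s\ge0$. It tends to $1$ at infinity, so $\log|k|$ is negligible. By~\eqref{eqn:det} and direct expansion,
\begin{align*}
\log\det(U^*U)&=v+\tr E-2\log|k|,\\
\tr(U^*U-I)&=\norm{U-D}_F^2+2\re\tr D^T(U-D).
\end{align*}
On each right side, all terms but the first are negligible. Both left sides vanish on the imaginary axis, and the first never exceeds the second. Integrate over $\re s=\sigma$, subtract the integral over $\re s=0$, and use Plancherel's theorem. With $g$ the impulse response of $U-D$, this gives
\[
\int_0^\infty(1-e^{-2\sigma t})\norm{g(t)}_F^2\,dt\le\Phi(0)-\Phi(\sigma).
\]
Divide by $2\sigma$ and let $\sigma\to0$. The bound on $N(U)$ follows from~\eqref{eqn:N} and~\eqref{eqn:slope}.

Finally, $V=\tilde M(D_{21}+C_2\Delta^{-1}B_1)$, where $\tilde M=I+\mcl C_2(sI-\mcl A_L)^{-1}\mcl L$. The same proof applies to $V^T$.
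\end{proof}

\subsection{Theorem~\ref{thm:abstract} for multi-delay systems}
\begin{thm}\label{thm:main}
Suppose the plant~\eqref{eqn:delay} is regular. Then the separated design~\eqref{eqn:law}--\eqref{eqn:est} has loss at most
\[
110\big(4+\log(1+n+3n\tau_K\Omega)\big).
\]
For a regular plant without delay, the loss is at most $110(4+\log(1+n))$.
\end{thm}
\begin{proof}
Insert Lemma~\ref{lem:order} into Theorem~\ref{thm:abstract}. Without delay, the proof of Lemma~\ref{lem:order} holds for every $\delta>0$, and letting $\delta\to\infty$ gives $N(U),N(V)\le n$.
\end{proof}

Only the properties in Lemma~\ref{lem:weight} were used. Each weight may therefore be replaced by an analytic approximation with relative error at most $1/\lambda$ on the disc, at the cost of a larger absolute constant. Without delay, the weights are analytic across $\T$. They can then be chosen rational, which makes the controller finite-dimensional.

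\section{Examples and lower bounds}\label{sec:ex}
The following examples use exponentially stable plants with
\[
\mcl B_2=0,\qquad z=\mcl C_1\mbf x-u.
\]
In each one, the sensor data are fixed and $\mcl C_1$ varies. We suppose that some separated design, in the sense of Definition~\ref{def:sep}, has loss at most $\kappa$ on this class.

\begin{thm}\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item For each $n$, there is a class of regular delay-free plants with $n$ states on which $\kappa\ge\frac15\log(n+1)$.
\item For $0<\epsilon\le1/107$, there is a class of regular plants with two states, one unit delay, sensor noise level $\epsilon$ and $\Omega_o=2+1/\epsilon$ on which
\[
\kappa\ge\frac1{15\pi}\log\frac1{107\epsilon}.
\]
Here the outputs $\mcl C_1\mbf x$ are integrals over the history. For the same plants without sensor noise, no finite $\kappa$ is possible.
\item For each $K$, there is a class of regular plants~\eqref{eqn:delay} with $K$ delays and $K+2$ states on which $\kappa\ge\sqrt K/10$.
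\item For each $n$, there is a class of regular delay-free plants with $n$ states on which $\kappa\ge n^{1/4}/6$ whenever the state is estimated by a stable Luenberger observer with constant gain.
\end{enumerate}
\end{thm}

Part~1 matches Theorem~\ref{thm:main} up to a constant factor. Part~2 matches Theorem~\ref{thm:abstract} as $\epsilon\to0$, since $N(U)=0$ there and Lemma~\ref{lem:order} bounds $N(V)$. Part~3 shows that $\tau_K\Omega$ in~\eqref{eqn:main} cannot be replaced by a polynomial in $n$ and $K$. Part~4 concerns the delay-free counterpart of the observer in~\cite{WPH}.

The four parts are proved in Examples 1--4. The first three adapt classical facts: the logarithmic growth of partial sums of bounded power series, and Paley's theorem on lacunary coefficients~\cite{Paley}. We begin with three observations.

First, $u=\mcl C_1\mbf x$ gives $z=0$. So $\gfi=0$, and the law must prescribe the signal $\mcl C_1\mbf x$. The admissible controllers are $u=Qy$ with $Q\in H_\infty$. Under the design, $z$ is the estimation error and is linear in $\mcl C_1$.

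Second, we treat a complex scalar output as the pair of its real and imaginary parts. If some complex filter estimates it with error gain $\gamma$, then $\gopt\le\gamma$ for the pair. The design therefore estimates the complex output with error gain at most $\sqrt2\kappa\gamma$.

Third, let $a_1,\dots,a_M\ge0$, let $a_j=0$ for $j>M$, and put $S=\sum_ja_j$. Let $\Gamma$ bound the norm of the Hankel matrix $(a_{i+k+1})_{i,k\ge0}$. Nehari's theorem~\cite{Peller} gives $q\in H_\infty$ with
\begin{equation}
\Big|\sum_ja_j\zeta^{-j}-q(\zeta)\Big|\le\Gamma\ \text{ on }\T,\qquad\norm q_\infty\le S+\Gamma.\label{eqn:nehari}
\end{equation}
For $a_j=1/j$, Hilbert's inequality allows $\Gamma=\pi$, while $S\ge\log(M+1)$.

Examples 2 and 3 use the next lemma, which is proved in the Appendix.

\begin{lem}\label{lem:taps}
Let $\ell>0$ and $\tau=M\ell$. Let $p,f,f/p\in H_\infty$ have real coefficients, with $\norm f_\infty\le1$ and $f(2/\ell)\ge3/5$ in the variable $s$. Suppose that
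\[
y=p(s)e^{-s\tau}w_1+\epsilon w_2,
\]
and that the available outputs include all linear combinations of
\[
z_j=f(s)e^{-s(\tau-j\ell)}w_1,\qquad a_j>0.
\]
If $\epsilon\norm{f/p}_\infty(S+\Gamma)\le\Gamma$, then $\kappa\ge S/(5\Gamma)$.
\end{lem}

\subsection{Example 1}
Take a minimal realization of $y=\zeta^nw$, where $\zeta=(1-s)/(1+s)$. It has $n$ states and is regular with $\mcl L=0$. For $1\le j\le n$, the function $\zeta^{n-j}-(-1)^j\zeta^n$ is strictly proper with denominator $(s+1)^n$. It is therefore the transfer function of an output $z_j$. The error made by the design for $z_j$ has a transfer function $E_j\in\zeta^{n-j}+\zeta^nH_\infty$.

Let $a_j=1/j$ for $j\le n$, and set $g=\sum_ja_j\zeta^{j-n}E_j$. Then $g\in H_\infty$, and $g=S$ at $\zeta=0$. Fix $\eta\in\T$. By~\eqref{eqn:nehari}, rotated by $\eta$, the output $\sum_ja_j\eta^{j-n}z_j$ can be estimated with error gain $\pi$. The error made by the design for this output, evaluated at $\eta$, is $g(\eta)$. Hence
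\[
\log(n+1)\le S\le\norm g_\infty\le\sqrt2\pi\kappa\le5\kappa.
\]

\subsection{Example 2}
Consider
\begin{gather*}
\dot x_1=-x_1+w_1,\qquad\dot x_2(t)=-x_2(t)+x_1(t-1),\\
y=x_2+\epsilon w_2.
\end{gather*}
For $\epsilon>0$, dividing $y$ by $\epsilon$ gives a regular plant with $\Omega_o=2+1/\epsilon$.

Let $\ell=1/M$. Let $k_j$ be the symmetric triangular pulse of unit area on $[1-j\ell,1-j\ell+\ell/2]$, and set
\[
z_j(t)=\int_0^1\big(k_j(r)+\dot k_j(r)\big)x_1(t-r)\,dr.
\]
This is the setting of Lemma~\ref{lem:taps} with
\[
p=\frac1{(s+1)^2},\qquad f=\Big(\frac{1-e^{-s\ell/4}}{s\ell/4}\Big)^2.
\]
Here $f(2/\ell)>0.61$ and $\norm{f/p}_\infty\le(8M+1)^2\le81M^2$. Take $a_j=1/j$ and $\Gamma=\pi$. Since $S\le M$, the lemma applies when $107M^3\epsilon\le1$, and it gives $\kappa\ge\log(M+1)/(5\pi)$. For $\epsilon>0$, choose $M=\lfloor(107\epsilon)^{-1/3}\rfloor$. For $\epsilon=0$, let $M\to\infty$.

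\subsection{Example 3}
Let $M=2^{K-1}$, $\ell=8$ and $\tau=M\ell$. Consider $\dot x_*=-x_*+w_1$ together with
\[
\dot x_j(t)=-x_j(t)+x_*(t-\tau+j\ell),\quad j=0,1,2,4,\dots,M,
\]
and $y=x_0+w_2/(2K)$. This plant has $K+2$ states and $K$ delays, and is regular after scaling $y$. We apply Lemma~\ref{lem:taps} with $z_j=x_j$ and $p=f=(s+1)^{-2}$. Let $a_j=1$ when $j\le M$ is a power of two and $a_j=0$ otherwise, so that $S=K$.

The part of the Hankel matrix with $i\le k$ has at most one nonzero entry in each column and at most $K$ in each row. Its norm is thus at most $\sqrt K$. The same bound holds for the remaining part by symmetry. We may take $\Gamma=2\sqrt K$. Then $(S+\Gamma)/(2K)\le3/2\le\Gamma$, and the lemma gives $\kappa\ge\sqrt K/10$.

\subsection{Example 4}
Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_j=4^j$, and consider
\[
\dot x=-\Lambda x+2\Lambda w,\qquad y=w-x.
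\]
Then $y_j=\frac{s-\mu_j}{s+\mu_j}w_j$, so the plant is regular with $\mcl L=0$. A stable Luenberger observer with gain $L$ has the error transfer function
\[
E(s)=(sI-A)^{-1}(\Lambda-A),\qquad A=-\Lambda-L\ \text{ Hurwitz}.
\]
We have $I-E=(sI-A)^{-1}(sI-\Lambda)$. Thus $E(\mu_j)e_j=e_j$ for the unit vectors $e_j$.

The estimate $-y$ of $x$ has error $w$. Taking $C_1=I$ therefore gives $1\le\norm E_\infty\le\kappa$. Next, $x_j$ can be estimated with error $4\mu_js(s+\mu_j)^{-2}w_j$, because this function and the transfer function of $x_j$ both equal $1$ at $s=\mu_j$. On the imaginary axis, the squared moduli of these functions sum to
\[
\sum_j4\operatorname{sech}^2\big(\log|\omega|-j\log4\big)\le4\Big(1+\frac2{\log4}\Big)<10.
\]
So $\gopt^2\le10$ whenever $C_1$ is a row of signs. Averaging over all such rows gives
\begin{equation}
\norm{E(0)}_F^2\le10\kappa^2.\label{eqn:frob}
\end{equation}

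On the circle $|s-\mu_j|=\mu_j/2$ we have $\norm{(sI-\Lambda)^{-1}}\le4/\mu_j$, and hence $\norm{(sI-A)^{-1}}\le4(1+\kappa)/\mu_j$. By the maximum principle, the last bound also holds at $s=\mu_j$. Since
\[
e_j=E(\mu_j)e_j=\big(I-\mu_j(\mu_jI-A)^{-1}\big)E(0)e_j,
\]
every column of $E(0)$ has norm at least $1/(9\kappa)$. With~\eqref{eqn:frob}, this gives $n\le810\kappa^4$, so $\kappa\ge n^{1/4}/6$. The proof of Theorem~\ref{thm:lower} is complete.

\section{Conclusion}
In this paper, we have shown that for regular plants the two halves of an $H_\infty$ controller can be designed independently, with a loss that is logarithmic in the number of states and in $\tau_K\Omega$. One estimator serves every control objective, and one law serves every sensor. The examples show that LTI separated designs cannot avoid the first logarithm, nor the second when outputs depend on the history.

Several questions remain. The constants are large and have not been optimized, so the result fixes the order of the loss rather than its size on small examples. The upper bound does not cover singular plants or point delays in inputs and outputs. The lower bounds do not cover nonlinear estimators, and we do not know whether the exponent $1/4$ for constant gains is sharp.

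\section*{Appendix}
In this appendix, we prove Lemma~\ref{lem:taps}. The design estimates $z_j$ by $Q_jy$ for some $Q_j\in H_\infty$. The transfer function from $w_1$ to the error is
\[
E_j=fe^{-s(\tau-j\ell)}-Q_j\,pe^{-s\tau}.
\]
Define
\[
g=\sum_ja_je^{s(\tau-j\ell)}E_j=Sf-e^{-s\ell}R.
\]
Since $j\ge1$, we have $R\in H_\infty$, and $\norm R_\infty\le S+\norm g_\infty$. Evaluating at $s=2/\ell$ gives
\[
\norm g_\infty\ge\tfrac35S-e^{-2}(S+\norm g_\infty),
\]
and therefore $\norm g_\infty\ge2S/5$.

Now fix $\omega\in\R$ and consider the output $\sum_ja_je^{i\omega(\tau-j\ell)}z_j$. With $q$ as in~\eqref{eqn:nehari}, apply to $y$ the filter
\[
e^{i\omega\tau}\,\frac{f(s)}{p(s)}\,q\big(e^{-(s-i\omega)\ell}\big).
\]
The resulting error has gain at most $\Gamma$ from $w_1$, by~\eqref{eqn:nehari}. It has gain at most $\Gamma$ from $w_2$, by the assumption on $\epsilon$. Its total gain is at most $\sqrt2\Gamma$, so the design estimates this output with error gain at most $2\kappa\Gamma$. At $s=i\omega$, the $w_1$-component of the design's error equals $g(i\omega)$. Hence $2S/5\le\norm g_\infty\le2\kappa\Gamma$, which proves the lemma.

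\end{document}
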